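# The optimal convergence factor of eigensolvers with an inexactly applied preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision eigensolvers apply their preconditioner in low precision. We determine the worst-case cost of doing so for the smallest eigenvalue, assumed simple, of a real symmetric positive definite matrix, and for positive definite linear systems. Each application may have an arbitrary relative error of at most $\epsilon<1$ in the norm defined by the preconditioner. All other operations are exact. Let $\kappa$ bound the preconditioned condition number, divided by the relative gap in the eigenvalue case. We show that the best convergence factor of a deterministic black-box method is given by the conformal map of the exterior of the convex hull of two discs, and we give algorithms that attain it. For $\epsilon\le1/2$, the asymptotic number of applications per digit is of order $\kappa^{\pi/(2\pi-2\arcsin\epsilon)}$. Hence $\log_2\log\kappa+O(1)$ correct bits are necessary and sufficient for the conjugate gradient complexity $O(\sqrt\kappa)$. In contrast, single-vector LOBPCG and the generalized Davidson method can need $\Omega(\epsilon^2\kappa)$ steps per digit. Adding $O(\log\kappa)$ vectors to the LOBPCG search space gives the complexity $O(\sqrt\kappa)$ for $\epsilon\le\min\{1/2,1/\ln\kappa\}$, from every start with Rayleigh quotient below the second eigenvalue.

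**Keywords:** Symmetric eigenvalue problem, LOBPCG algorithm, mixed precision, variable preconditioning, optimal complexity

**MSC Classification:** 65F15, 65F10, 65F08, 65Y20

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. We consider the computation of $\lambda_1$ by minimizing the Rayleigh quotient $\rho(x)=x^\top Ax/x^\top x$ with the help of an SPD preconditioner $T$. The difficulty of this task is measured by

$$\kappa_0=\frac{\kappa(TA)}{1-\lambda_1/\lambda_2},$$

where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues. With a suitably scaled $T$, preconditioned inverse iteration (PINVIT) gains a digit in $O(\kappa_0)$ steps [1]. The LOBPCG algorithm [11] is designed to reduce this number to $O(\sqrt{\kappa_0})$, as the conjugate gradient (CG) method does for linear systems. For a related method, with $T$ applied exactly, such an acceleration is proved near the solution in [19].

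Kressner, Ma and Shao [13] proposed a mixed precision LOBPCG algorithm in which $T$ is applied in low precision. The computed preconditioner is then a nonlinear map $f_T$. They proved that this has little effect on PINVIT, and observed the same for LOBPCG in experiments. PINVIT has no acceleration to lose, so their analysis leaves open how much accuracy an accelerated method needs. We study this question under the sole assumption

$$\|f_T(r)-Tr\|_{T^{-1}}\le\epsilon\|r\|_T,\qquad 0<\epsilon<1,\tag{1}$$

where $\|r\|_T^2=r^\top Tr$. The error may change arbitrarily from one call of $f_T$ to the next. The low precision Cholesky preconditioner of [13, Lemma 3] satisfies (1) with $T=A^{-1}$.

The same question has a long history for linear systems. Golub and Overton [6] analyzed the inexact Chebyshev iteration, and Golub and Ye [7] and Notay [17] analyzed flexible CG methods. Momentum methods with relative errors are studied in [5], and the attainable accuracy of mixed precision CG in [2]. As far as we know, the available square-root guarantees for arbitrary errors all require $\epsilon$ to decay like a negative power of the condition number. In the other direction, Knyazev and Lashuk [12] showed that flexible CG can be as slow as steepest descent when the preconditioner varies freely. For a fixed nonsymmetric linear preconditioner, one can use polynomial approximation on the numerical range [3]. Under (1), however, the iterates need not lie in a Krylov subspace.

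In this work we find the optimal convergence factor for every $\epsilon\in(0,1)$ and every bound $\kappa>1$ on the condition number. Let

$$\mathcal D=\{t(1+\xi):\ 1\le t\le\kappa,\ \xi\in\mathbb C,\ |\xi|\le\epsilon\},$$

and let $\ln(1/q)$ be the value at $0$ of the Green function of the complement of $\mathcal D$ with pole at infinity. Our results are as follows.

1. **The optimal factor.** It is $q$ for the error of a linear system and $q^2$ for the eigenvalue error (Theorems 3, 4 and 7). It is attained by preconditioning a weighted average of all residuals instead of the latest one. No deterministic method that treats the matrix and $f_T$ as black boxes does better.
2. **Standard methods are polynomially slower.** For fixed $\epsilon$, LOBPCG and generalized Davidson can need $\Omega(\kappa)$ steps per digit, even when $T=A^{-1}$ (Theorem 8).
3. **A small change to LOBPCG restores acceleration.** It suffices to add $O(\log\kappa)$ vectors to the search space (Theorem 6). For $T=A^{-1}$, a version of this method gains a digit in $O(\sqrt{\kappa_0})$ calls even when $\epsilon=1/2$.

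For $\epsilon\le1/2$ and $\kappa\ge2$, the worst-case numbers of calls per digit, over problems with $\kappa_0<\kappa$ and as the number of digits grows, are:

| Method | Calls per digit | For $\epsilon=1/2$ |
|---|---|---|
| LOBPCG | $\Omega(\sqrt\kappa+\epsilon^2\kappa)$ | $\Omega(\kappa)$ |
| Generalized Davidson | $\Theta(\sqrt\kappa+\epsilon^2\kappa)$ | $\Theta(\kappa)$ |
| Algorithm 3 | $O(\kappa^{1/(2-\log_2(1+\epsilon))})$ | $O(\kappa^{0.71})$ |
| Algorithm 2 (optimal) | $\Theta(\kappa^{\pi/(2\pi-2\arcsin\epsilon)})$ | $\Theta(\kappa^{3/5})$ |

To guarantee $O(\sqrt\kappa)$ calls per digit, LOBPCG therefore needs at least $\frac14\log_2\kappa-O(1)$ correct bits in the sense of (1). Algorithms 2 and 3 need only $\log_2\log\kappa+O(1)$.

Section 2 collects properties of the error model and of $q$. The algorithms are described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds.

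## 2 Inexact preconditioning

All operations other than $f_T$ are assumed exact. LOBPCG with block size one takes $x_{j+1}$ as a minimizer of $\rho$ on $\operatorname{span}\{x_{j-1},x_j,w_j\}$. Here $x_{-1}=x_0$, and $w_j$ is $f_T$ applied to a nonzero multiple of $Ax_j-\rho(x_j)x_j$. The generalized Davidson method [14], without restarts, uses $\operatorname{span}\{x_0,w_0,\dots,w_j\}$.

Put $g=1/\lambda_1-1/\lambda_2$, so that $\kappa_0=\kappa(TA)/(\lambda_1g)$. For $\rho(x)<\lambda_2$ we use the error measures

$$\Delta(x)=\frac{\rho(x)-\lambda_1}{\lambda_2-\rho(x)},\qquad d(x)=\frac{1/\lambda_1-1/\rho(x)}{g}\in[0,1).$$

They are related by $d/(1-d)=(\lambda_2/\lambda_1)\Delta$. We write $u_1$ for an eigenvector of $\lambda_1$ with $\|u_1\|_A=1$, and set $\theta=\arcsin\epsilon$.

### 2.1 The error model

**Lemma 1.** *Let $w=f_T(r)$ satisfy (1). Then*

$$|s^\top Tr|\le\epsilon\|s\|_T\|r\|_T\quad\text{whenever }s^\top w=0,\tag{2}$$

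$$(r^\top w)^2\ge(1-\epsilon^2)\|r\|_T^2\|w\|_{T^{-1}}^2.\tag{3}$$

*Proof.* For (2), apply the Cauchy–Schwarz inequality to $s^\top Tr=s^\top(Tr-w)$. By (1), the angle between $w$ and $Tr$ in the $T^{-1}$ inner product is at most $\theta$. This gives (3). ∎

Both conclusions are unchanged when $T$ is multiplied by a positive number. We use this to normalize $T$ in the proofs.

For $T=A^{-1}$, condition (1) holds exactly when $f_T(r)=T_Er$ for a symmetric matrix $T_E$, depending on the call, with $\|I-A^{1/2}T_EA^{1/2}\|_2\le\epsilon$. Indeed, a scaled reflector maps $A^{-1/2}r$ to $A^{1/2}(f_T(r)-A^{-1}r)$. This is the model used in [13].

*Remark.* Allowing $T\ne A^{-1}$ covers Cholesky preconditioners beyond the restriction $n^2\kappa(A)\mathbf u\lesssim1$ of [13], where $\mathbf u$ is the lower unit roundoff. Ignore underflow and overflow, and suppose that $n^2\mathbf u$ is small. With a shift $\tau$ of order $n^2\mathbf u\|A\|_2$, the computed factor satisfies $LL^\top=A+\tau I+E$ with $\|E\|_2\le\tau/2$; see [9, Chapter 10] and [10]. For $T=(LL^\top)^{-1}$ this gives

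$$\kappa(TA)\le1+\frac{3\tau}{2\lambda_1},\qquad\kappa(T)\le3+\frac{2\|A\|_2}{\tau}.$$

By [9, Theorem 8.5], the low precision triangular solves yield $L^\top f_T(r)=(I+F_2)^{-\top}(I+F_1)^{-1}L^{-1}r$ with $\|F_i\|_2=O(n^{3/2}\mathbf u\sqrt{\kappa(T)})$. Thus (1) holds with $\epsilon=O(\sqrt{n\mathbf u})$, however large $\kappa(A)$ is.

### 2.2 The convergence factor

The set $\mathcal D$ is the convex hull of the discs $|z-1|\le\epsilon$ and $|z-\kappa|\le\epsilon\kappa$. Let

$$\Psi(\zeta)=-c/\zeta+c_0+c_1\zeta+\cdots,\qquad c>0,$$

map the unit disc conformally onto the complement of $\mathcal D$ in the Riemann sphere. By symmetry its coefficients are real, and it maps $(0,1)$ onto $(-\infty,1-\epsilon)$. The number $q=q(\kappa,\epsilon)\in(0,1)$ is determined by

$$\Psi(q)=0.$$

The boundary of $\mathcal D$ has a Lipschitz continuous tangent. For such curves, $\Psi$ and $\Psi'$ extend continuously to the unit circle, and $\Psi'$ has no zeros there [18, Theorem 3.5]. Hence

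$$a(\zeta)=\Bigl(\frac{c}{\zeta^2\Psi'(\zeta)}\Bigr)^{1/2}=\sum_{l\ge0}a_l\zeta^l,\qquad a_0=1,$$

is analytic in the disc, and is continuous and free of zeros on its closure. We define the real weights

$$\omega_l=a_lq^l/a(q),\qquad l\ge0.\tag{4}$$

They sum to one and depend only on $\kappa$ and $\epsilon$.

**Lemma 2.** *Let $\alpha=\pi/(2\pi-2\theta)$, $m=1-\epsilon$ and $M=\kappa(1+\epsilon)$. Then*

$$\kappa^\alpha\le\frac{1+q}{1-q}\le\min\Bigl\{\frac Mm,\ 4\Bigl(\frac Mm\Bigr)^\alpha\Bigr\}.$$

*Proof.* The number $\ln\frac{1+q}{1-q}$ is the hyperbolic distance from $0$ to $\infty$ in the complement of $\mathcal D$. Hyperbolic distances decrease when the domain grows. In the right half-plane, the distance between positive numbers $s<t$ is $\ln(t/s)$.

The set $\mathcal D$ lies in the disc with diameter $[m,M]$. The map $z\mapsto(z-m)/(z-M)$ sends the exterior of that disc to the right half-plane. This gives the bound $M/m$.

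The following three domains are also disjoint from $\mathcal D$.

- In $\operatorname{Re}z<m$, the distance from $0$ to $-m$ is $\ln2$.
- In $|\arg(-z)|<\pi-\theta$, the distance from $-m$ to $-M$ is $\alpha\ln(M/m)$.
- In $\operatorname{Re}(1/z)<1/M$, the distance from $-M$ to $\infty$ is $\ln2$.

The triangle inequality gives the second upper bound.

For the lower bound let $\kappa>1$. If $|\arg z|\le\theta$, then $|z-t|\le\epsilon t$ for $t=|z|/\cos\theta$. So $\mathcal D/\cos\theta$ contains every $z$ with $|\arg z|\le\theta$ and $1\le|z|\le\kappa$. In particular, it contains the closure of the lens

$$\{(1+\kappa\xi)/(1+\xi):|\arg\xi|\le\theta\}.$$

The map $z\mapsto((z-1)/(z-\kappa))^\alpha$ sends the exterior of this lens to the right half-plane, with $0\mapsto\kappa^{-\alpha}$ and $\infty\mapsto1$. ∎

For $\epsilon\le1/2$ and $\kappa\ge2$, Lemma 2 shows that $1/\ln(1/q)$ is within absolute constant factors of

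$$\kappa^\alpha=\sqrt\kappa\,\exp\Bigl(\frac{\theta\ln\kappa}{2\pi-2\theta}\Bigr).$$

This is $O(\sqrt\kappa)$ if and only if $\epsilon=O(1/\log\kappa)$.

## 3 Algorithms

### 3.1 Preconditioning an averaged residual

In exact preconditioned CG, the residuals are $T$-orthogonal. With an inexact preconditioner, (2) makes them only nearly orthogonal, and many small correlations can add up. If we instead precondition a combination of past residuals, then (2) controls its correlation with the entire future at once. Algorithm 1 does this with the weights (4).

> **Algorithm 1** (linear system $By=b$, with $B$ SPD and $\kappa(TB)\le\kappa$)
>
> Set $y_0=0$ and $r_0=b$. For $j=0,\dots,k-1$:
> 1. Form $\bar r_j=r_0+\sum_{l=0}^{j-1}\omega_l(r_{j-l}-r_0)$.
> 2. Compute $w_j=f_T(\bar r_j)$.
> 3. Let $y_{j+1}$ minimize $y^\top By-2b^\top y$ on $\operatorname{span}\{w_0,\dots,w_j\}$, and set $r_{j+1}=b-By_{j+1}$.

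Each step needs one call and one product with $B$. Replacing $\bar r_j$ by $r_j$ gives the untruncated flexible CG method.

### 3.2 An optimal eigensolver

We apply Algorithm 1 to a correction equation of Jacobi–Davidson type [20]. Given $x$ with $\|x\|_A=1$, let the columns of $Z$ be an $A$-orthonormal basis of the $A$-orthogonal complement of $x$. Define

$$C=A/\rho(x)-I,\qquad B=Z^\top CZ,\qquad b=Z^\top x,\qquad f(r)=Z^\top Af_T(AZr).\tag{5}$$

The matrix $Z$ need not be formed, since one can work with the projector $ZZ^\top A=I-xx^\top A$.

> **Algorithm 2** (smallest eigenvalue, error reduction $\delta\in(0,1)$)
>
> Set $x=x_0/\|x_0\|_A$ and $\eta=1$. While $\eta>\delta$:
> 1. Set $\eta'=\max\{\eta^2/2,\delta\}$ and $k=\bigl\lceil\ln(2\kappa^2\epsilon^{-2}\eta/\eta')/(2\ln(1/q))\bigr\rceil$.
> 2. Run $k$ steps of Algorithm 1 on (5), with $f$ as the preconditioner.
> 3. Set $x\leftarrow(x+Zy_k)/\|x+Zy_k\|_A$ and $\eta\leftarrow\eta'$.

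### 3.3 LOBPCG with dyadic sums

Algorithm 1 stores all its search directions. Algorithm 3 gives up the optimal exponent in exchange for logarithmic storage. It adds to the LOBPCG space the starting vector and the preconditioned sums of residuals over dyadic time intervals.

> **Algorithm 3** (one cycle of $K=2^L$ steps, $L\ge1$)
>
> Let $\|x_0\|_A=1$ and $x_{-1}=x_0$. For $j=0,\dots,K-1$:
> 1. Compute $s_j=x_j-Ax_j/\rho(x_j)$ and $w_j=f_T(s_j)$.
> 2. Let $2^\ell$ be the largest power of two dividing $j+1$. Set $G_\ell=s_j+\sum_{i<\ell}G_i$.
> 3. Set $z_\ell=f_T(G_\ell)$, reusing $w_j$ if $\ell=0$. Discard $G_i$ and $z_i$ for all $i<\ell$.
> 4. Let $x_{j+1}$ minimize $\rho$ on the span of $x_0,x_{j-1},x_j,w_j$ and the stored $z_i$. Normalize it so that $\|x_{j+1}\|_A=1$ and $x_{j+1}^\top Ax_j\ge0$.

The next cycle starts from $x_K$. The search spaces have dimension at most $L+4$, and a cycle makes at most $3K/2$ calls. The value of $\epsilon$ is not needed.

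Searching along the starting point and an accumulated gradient is an idea of Nemirovski for convex minimization; see [15]. Dyadic partial sums are a known way to limit accumulated noise, for example in [4].

## 4 Convergence under inexact preconditioning

The next proof turns a bound on the angle between past and future into an inequality on the unit circle. This device comes from the prediction theory of Helson and Szegő [8].

**Theorem 3.** *Let $B$ and $T$ be SPD with $\kappa(TB)\le\kappa$, let $f_T$ satisfy (1), and let $y_*=B^{-1}b$. Then Algorithm 1 satisfies*

$$\|y_k-y_*\|_B\le\frac\kappa\epsilon\,q^k\,\|y_*\|_B.$$

*Proof.* Normalize $T$ so that $B^{-1}\preceq T\preceq\kappa B^{-1}$. Put $r_j=r_0$ for $j<0$. For $j\le k$ let $\bar r_j=\sum_{l\ge0}\omega_lr_{j-l}$, which agrees with the algorithm. Define $v_j=q^{-j}r_j$ for $j\le k$ and $v_j=0$ for $j>k$. This sequence is absolutely summable over $\mathbb Z$. Let

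$$p_j=\sum_{l\ge0}a_lv_{j-l},\qquad h_j=\sum_{l\ge0}a_lv_{j+1+l},\qquad D_j=\epsilon\|p_j\|_T^2+\epsilon\|h_j\|_T^2-2p_j^\top Th_j.$$

Since $(a_l)$ is square summable, so are $(p_j)$ and $(h_j)$. Note that $p_j=a(q)q^{-j}\bar r_j$ for $j\le k$.

We first show that $\sum_{j\in\mathbb Z}D_j\le0$. On the unit circle, let $v(\zeta)=\sum_jv_j\zeta^j$ and

$$F(\zeta)=\zeta a(\zeta)^2=\frac{c}{\zeta\Psi'(\zeta)}.$$

The sequences $(p_j)$ and $(h_j)$ have the generating functions $av$ and $\overline{\zeta a}\,v$. Parseval's identity gives

$$\sum_jD_j=-2\int(\operatorname{Re}F-\epsilon|F|)\,\|v\|_T^2,\tag{6}$$

where the integral is taken with respect to normalized arc length.

The number $\zeta\Psi'(\zeta)$ is an inward normal of $\mathcal D$ at $\Psi(\zeta)$. By convexity, $\operatorname{Re}(zF)\ge\operatorname{Re}(\Psi F)$ for every $z\in\mathcal D$. Wherever $v\ne0$, choose $z=t(1-\epsilon\bar F/|F|)$ with $t=\|v\|_T^2/\|v\|_{B^{-1}}^2\in[1,\kappa]$. This yields

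$$(\operatorname{Re}F-\epsilon|F|)\,\|v\|_T^2\ge\operatorname{Re}(\Psi F)\,\|v\|_{B^{-1}}^2.\tag{7}$$

The Galerkin condition in step 3 implies $r_i^\top B^{-1}r_j=\|r_j\|_{B^{-1}}^2$ for $i\le j\le k$. With $S=\sum_j\|v_j\|_{B^{-1}}^2$, we obtain $\sum_jv_{j-l}^\top B^{-1}v_j=q^lS$ for $l\ge0$. Therefore

$$\|v(\zeta)\|_{B^{-1}}^2=S\sum_{l\in\mathbb Z}q^{|l|}\zeta^l,$$

which is $S$ times the Poisson kernel of the point $q$. The function $\Psi F$ is analytic in the disc and continuous on its closure. Hence the right-hand side of (7) has the integral $S\,\Psi(q)F(q)=0$. By (6), $\sum_jD_j\le0$.

We now bound the terms $D_j$ from below.

- For $0\le j<k$, the vector $h_j$ is a combination of $r_{j+1},\dots,r_k$. It is therefore orthogonal to $w_j=f_T(\bar r_j)$, and (2) gives $D_j\ge0$.
- For $j\ge k$, we have $h_j=0$ and $D_j=\epsilon\|p_j\|_T^2$.
- For $j<0$, we have $p_j=a(q)q^{-j}r_0$, and completing the square gives $D_j\ge-(1/\epsilon-\epsilon)\|p_j\|_T^2$.

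It follows that $D_k\le-\sum_{j<0}D_j$, and thus

$$q^{-2k}\|\bar r_k\|_T^2\le\frac{1-\epsilon^2}{\epsilon^2}\,\frac{q^2}{1-q^2}\,\|r_0\|_T^2\le\frac\kappa{\epsilon^2}\|r_0\|_T^2.$$

The last step uses $q^2/(1-q^2)\le(M-m)^2/(4mM)\le\kappa/(1-\epsilon^2)$, by Lemma 2.

Finally, $\bar r_k$ is the residual of a combination of $y_0,\dots,y_k$. The optimality of $y_k$ gives $\|y_k-y_*\|_B\le\|\bar r_k\|_{B^{-1}}\le\|\bar r_k\|_T$. Since $\|r_0\|_T^2\le\kappa\|y_*\|_B^2$, the claim follows. ∎

**Theorem 4.** *Let $f_T$ satisfy (1), and suppose that*

$$d(x_0)\le\frac16,\qquad\frac{\kappa_0}{1-2d(x_0)}\le\kappa.\tag{8}$$

*Then Algorithm 2 returns $x$ with $\rho(x)-\lambda_1\le\delta(\rho(x_0)-\lambda_1)$. The number of calls is at most*

$$\frac{\ln(1/\delta)+J\ln(2\kappa^2/\epsilon^2)}{2\ln(1/q)}+J,\qquad J=\lceil\log_2\log_2(2/\delta)\rceil.$$

*Proof.* We show by induction that $d:=d(x)\le\eta\,d(x_0)$ before and after every pass.

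Let $y$ be $A$-orthogonal to $x$ with $\|y\|_A=1$. Ky Fan's inequality gives $x^\top x+y^\top y\le1/\lambda_1+1/\lambda_2$. Hence the matrix in (5) satisfies

$$g(1-2d)I\preceq B\preceq\lambda_1^{-1}I.\tag{9}$$

The matrix $T_Z=Z^\top ATAZ$ is a compression of $A^{1/2}TA^{1/2}$. Thus $\kappa(T_ZB)\le\kappa_0/(1-2d)\le\kappa$. For all $r$ and $s$, condition (1) gives

$$|s^\top(f(r)-T_Zr)|\le\epsilon\|AZs\|_T\|AZr\|_T=\epsilon\|s\|_{T_Z}\|r\|_{T_Z}.$$

So $f$ satisfies (1) with respect to $T_Z$. By Theorem 3, $\|y_k-y_*\|_B^2\le\vartheta\|y_*\|_B^2$ with $\vartheta=\eta'/(2\eta)$.

The function $Q(y)=(x+Zy)^\top C(x+Zy)=y^\top By-2b^\top y$ has the minimum $-\|y_*\|_B^2$. Since $\rho(x)<\lambda_2$, some multiple $u$ of $u_1$ has the form $x+Zy$. For this vector, $u^\top Cu=-gd\|u\|_A^2\le-gd$. Hence $\|y_*\|_B^2\ge gd$. By the Galerkin condition,

$$E:=-Q(y_k)=\|y_k\|_B^2=\|y_*\|_B^2-\|y_k-y_*\|_B^2\ge(1-\vartheta)gd.$$

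Let $d'=d(x+Zy_k)$. Using (9) and monotonicity in $E$, we get

$$g(d-d')=\frac{E}{1+\|y_k\|_2^2}\ge\frac{E}{1+E/(g(1-2d))}\ge\frac{(1-\vartheta)gd}{1+d/(1-2d)}.$$

Now $d/(1-2d)\le\eta/4\le\vartheta$. Therefore $d'\le2\vartheta d\le\eta'd(x_0)$, which completes the induction.

The error bound follows from $\rho(x)-\lambda_1=g\lambda_1\rho(x)d(x)$. After $i$ passes, $\eta=\max\{2^{1-2^i},\delta\}$, so there are $J$ passes. Summing the values of $k$ gives the number of calls. ∎

We turn to Algorithm 3. The following lemma adapts Nemirovski's argument to the Rayleigh quotient.

**Lemma 5.** *Let $f_T$ satisfy (1) and let $\rho(x_0)<\lambda_2$. For $j<K$, put $s_j=x_j-Ax_j/\rho(x_j)$, and let $x_{j+1}$ minimize $\rho$ on a subspace containing $x_0$, $x_j$ and $f_T(s_j)$. Normalize the iterates as in Algorithm 3. If*

$$\Bigl\|\sum_{j<K}s_j\Bigr\|_T^2\le\Gamma\sum_{j<K}\|s_j\|_T^2,$$

*then*

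$$\Delta(x_K)\le\frac1K\sqrt{\frac{\Gamma\kappa_0}{1-\epsilon^2}}\;\Delta(x_0).$$

*Proof.* Normalize $T$ so that $T^{-1}\preceq A\preceq\kappa(TA)T^{-1}$. The numbers $d_j=d(x_j)$ are nonincreasing, and we may assume $d_0>0$.

Let $w=f_T(s_j)$ and $w'=w-(x_j^\top Aw)x_j$. The matrix $C'=A/\rho(x_{j+1})-I$ is positive semidefinite on $\operatorname{span}\{x_j,w'\}$, and

$$x_j^\top C'x_j=g(d_j-d_{j+1}),\qquad w'^\top C'x_j=-w^\top s_j,\qquad w'^\top C'w'\le\|w\|_A^2/\lambda_1.$$

The Cauchy–Schwarz inequality for $C'$, together with (3), gives

$$(1-\epsilon^2)\|s_j\|_T^2\le\kappa_0g^2(d_j-d_{j+1}).\tag{10}$$

Let $\gamma_j=u_1^\top Ax_j$. Expansion in eigenvectors gives $1-\gamma_j^2\le d_j$. Moreover,

$$x_j^\top\bigl(I-A/\rho(x_j)\bigr)x_{j+1}=g(d_j-d_{j+1})\,x_j^\top Ax_{j+1}\ge0.$$

Hence $\rho\le\rho(x_j)<\lambda_2$ on the segment from $x_j$ to $x_{j+1}$. No point of this segment is orthogonal to $u_1$. So all $\gamma_j$ have the same sign, which we take to be positive.

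We have $u_1^\top s_j=gd_j\gamma_j$ and $x_0^\top s_j=0$. Also, $\|u_1-\gamma_0x_0\|_{T^{-1}}^2\le1-\gamma_0^2\le d_0$. Therefore

$$Kgd_K\sqrt{1-d_0}\le(u_1-\gamma_0x_0)^\top\sum_{j<K}s_j\le\sqrt{d_0}\,\Bigl\|\sum_{j<K}s_j\Bigr\|_T.$$

Square this inequality, and use the hypothesis, (10) and $d_0-d_K\le d_0(1-d_K)$. The result is

$$\frac{d_K^2(1-d_0)}{d_0^2(1-d_K)}\le\frac{\Gamma\kappa_0}{K^2(1-\epsilon^2)}.$$

Since $1-d_0\le1-d_K$, the left-hand side is at least $(\Delta(x_K)/\Delta(x_0))^2$. ∎

**Theorem 6.** *Let $f_T$ satisfy (1) and let $\rho(x_0)<\lambda_2$.*

*(a) One cycle of Algorithm 3 gives*

$$\Delta(x_K)\le\sqrt{\frac{\kappa_0}{1-\epsilon^2}}\;K^{-1+\frac12\log_2(1+\epsilon)}\,\Delta(x_0).$$

*(b) Let $T=A^{-1}$ and $\epsilon\le1/2$. In step 3, improve $z_\ell$ by $\ell$ refinement steps $z_\ell\leftarrow z_\ell+f_T(G_\ell-Az_\ell)$. Then a cycle makes at most $5K/2$ calls and gives*

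$$\Delta(x_K)\le\frac{2}{K\sqrt{1-\lambda_1/\lambda_2}}\,\Delta(x_0).$$

*(c) Any $K$ consecutive steps of the generalized Davidson method multiply $\Delta$ by at most*

$$\sqrt{\frac{\kappa_0}{1-\epsilon^2}}\;\frac{1+2\epsilon\sqrt K}{K}.$$

*Proof.* (a) Split a dyadic subinterval of $\{0,\dots,K-1\}$ into two halves of length $2^\ell$. Let $G$ and $G'$ be the sums of the $s_j$ over the first and the second half. The algorithm computes $z_\ell=f_T(G)$ at the end of the first half. This vector belongs to the search space that produces $x_j$ for every $j$ in the second half. Hence $z_\ell^\top G'=0$, and (2) gives

$$\|G+G'\|_T^2\le(1+\epsilon)\bigl(\|G\|_T^2+\|G'\|_T^2\bigr).$$

By induction over the $L$ levels, Lemma 5 applies with $\Gamma=(1+\epsilon)^L$.

(b) Each refinement step multiplies $\|z_\ell-A^{-1}G_\ell\|_A$ by at most $\epsilon$. At level $\ell$ we may therefore replace $\epsilon$ by $\epsilon^{\ell+1}$. This gives $\Gamma\le\prod_{\ell\ge0}(1+2^{-\ell-1})<3$. The number of calls is

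$$K+\sum_{\ell=1}^{L-1}(\ell+1)\frac{K}{2^{\ell+1}}+(L+1)\le\frac{5K}2.$$

(c) Number the steps from $0$. Let $R_j=s_j+\dots+s_{K-1}$, $R=\max_j\|R_j\|_T$ and $S^2=\sum_{j<K}\|s_j\|_T^2$. Since $w_j^\top R_{j+1}=0$, inequality (2) gives

$$\|R_j\|_T^2\le\|R_{j+1}\|_T^2+\|s_j\|_T^2+2\epsilon\|s_j\|_TR.$$

Summation yields $R^2\le S^2+2\epsilon\sqrt K\,SR$. So Lemma 5 applies with $\Gamma=(1+2\epsilon\sqrt K)^2$. ∎

*Remark.* By part (a), a cycle halves $\Delta$ as soon as

$$K\ge\bigl(4\kappa_0/(1-\epsilon^2)\bigr)^{1/(2-\log_2(1+\epsilon))}.$$

For $\epsilon\le\min\{1/2,1/\ln\kappa_0\}$, this allows $K=O(\sqrt{\kappa_0})$. Moreover, if $\kappa>\kappa_0$, a number of such cycles that is independent of $\delta$ produces a vector satisfying (8). From every $x_0$ with $\rho(x_0)<\lambda_2$, Algorithm 3 followed by Algorithm 2 therefore needs at most

$$(1+o(1))\,\frac{\ln(1/\delta)}{2\ln(1/q)}$$

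calls as $\delta\to0$.

## 5 Lower bounds

### 5.1 Arbitrary methods

A *black-box method* receives $n$, $\kappa$, $\epsilon$ and a vector, either $b$ or $x_0$. It makes at most $N$ products with the matrix and at most $k$ calls of $f_T$, and then returns a vector. The arguments and the output are chosen adaptively by any deterministic rule. Algorithms 1 and 2 are of this type. The reduction to polynomials in the next proof is a standard adversary argument [16].

**Theorem 7.** *Let $\kappa>1$, $0<\epsilon<1$, and let $k$ and $N$ be arbitrary. In each of the following cases there is a dimension $n$ such that, for every black-box method, some problem and some $f_T$ satisfying (1) have the stated property.*

*(a) The system $By=b$ has $b\neq0$ and $\kappa(TB)\le\kappa$, and the output satisfies $\|y-y_*\|_B^2\ge\frac12q^{2k}\|y_*\|_B^2$.*

*(b) The eigenvalue problem satisfies (8), and the output $x\neq0$ satisfies $\rho(x)-\lambda_1\ge\frac13q^{2k}(\rho(x_0)-\lambda_1)>0$.*

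*Proof.* **A polynomial inequality.** Let $\mu_*$ be the image under $\Psi$ of the Poisson measure of the point $q$. For a complex polynomial $p$ of degree at most $k$, the function $\zeta^kp(\Psi(\zeta))$ is analytic in the disc. Hence $q^{2k}|p(0)|^2\le\int|p|^2\,d\mu_*$.

The Gram matrix of $\mu_*$ on these polynomials is positive definite. By weak approximation of $\mu_*$, there is a finitely supported probability measure $\mu$ with

$$\int|p|^2\,d\mu\ge\tfrac34q^{2k}|p(0)|^2\qquad(\deg p\le k).$$

We may take its atoms in the form $z=t(1+\xi)$ with $1\le t<\kappa$ and $|\xi|\le\epsilon$.

Next let $D=N+k+1$. Let $\nu$ have mass $3/4$ at $1$, with the remaining mass spread equally over the points $iR$ and $i/R$ for $1\le i\le2D+1$. Suppose that $\phi(\lambda)=\sum_{|l|\le D}\phi_l\lambda^l$ satisfies $\int|\phi|^2\,d\nu\le1$. Interpolation at each of the two groups of points gives $\phi_l=O(R^{-|l|})$, with constants depending only on $D$. Thus $|\phi_0|\le|\phi(1)|+O(1/R)\le\sqrt{3/2}$ for large $R$. By homogeneity, $\int|\phi|^2\,d\nu\ge\frac23|\phi_0|^2$ for all such Laurent polynomials.

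Now let $P(\lambda,\tau)$ be a real polynomial of degree at most $N+1$ in $\lambda$ and at most $k$ in $\tau$. The coefficient of $\lambda^0$ in $P(\lambda,z/\lambda)$ is a polynomial in $z$ of degree at most $k$. Its value at $z=0$ is $P(0,0)$. Therefore

$$\iint|P(\lambda,z/\lambda)|^2\,d\nu(\lambda)\,d\mu(z)\ge\tfrac12q^{2k}P(0,0)^2.\tag{11}$$

**The matrices.** For every atom $(\lambda,z)$ of $\nu\times\mu$, take a copy of $\mathbb C=\mathbb R^2$. On this copy, let $B$, $T$ and $\tilde T$ act as multiplication by $\lambda$, $t/\lambda$ and $z/\lambda$. Let the vector $e$ have the component $(\text{mass of the atom}/\lambda)^{1/2}$. Add an orthogonal summand $\mathcal P=\mathbb R^D$ on which the three operators are the identity and $e$ vanishes.

Then $\kappa(TB)<\kappa$ and $\|e\|_B=1$, and $f_T(r)=\tilde Tr$ satisfies (1). The operators $B$ and $\tilde T$ commute, and the left-hand side of (11) equals $\|P(B,\tilde T)e\|_B^2$. We take $b=Be$.

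**Reduction to polynomials.** Let $\mathcal K_{i,j}$ be the span of all products of at most $i$ factors $B$ and $j$ factors $\tilde T$ applied to $b$. We construct an orthogonal matrix $U$, with $Ub=b$, while the method runs on the problem conjugated by $U$.

After $i$ products and $j$ calls, $U$ is an isometry defined on $\mathcal K_{i,j}$ and on at most $i+j$ coordinate vectors of $\mathcal P$. Suppose the method now presents a vector $v$. If $v$ is outside the current range of $U$, we map an unused coordinate vector of $\mathcal P$ to the normalized component of $v$ orthogonal to that range. In either case $v=Uv'$ for some $v'$ in the domain. We extend $U$ isometrically to $\mathcal K_{i+1,j}$ or $\mathcal K_{i,j+1}$, and answer $UBv'$ or $U\tilde Tv'$.

The output is brought into the range of $U$ in the same way, and $U$ is then completed to an orthogonal matrix. All answers are consistent with the conjugated problem. After undoing the conjugation, the output lies in $\mathcal K_{N,k}\oplus\mathcal P$.

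Consequently, the error $e-y$ is $P(B,\tilde T)e$ plus a vector in $\mathcal P$, where $P(0,0)=1$. Part (a) follows from (11).

**The eigenvalue problem.** Add one more orthogonal unit vector $u$. For small $\lambda_1,s>0$, define

$$A=\lambda_1I+(0\oplus B),\qquad x_0=u+se,$$

$$T_A=\lambda_1^{-1}x_0x_0^\top+(0\oplus T),\qquad\tilde T_A=\lambda_1^{-1}x_0x_0^\top+(0\oplus\tilde T).$$

The matrix $T_A$ is SPD and $T_A\succeq0\oplus T$. Hence $|v^\top(\tilde T_A-T_A)r|\le\epsilon\|v\|_{T_A}\|r\|_{T_A}$ for all $v$ and $r$, which is (1).

For $s=0$, the eigenvalues of $T_AA$ are $1$ and the numbers $t(1+\lambda_1/\lambda)$, where $t=\lambda=1$ on $\mathcal P$. Also, $\lambda_1/\lambda_2\to0$ as $\lambda_1\to0$. So (8) holds if we choose first $\lambda_1$ and then $s$ small enough. We also require $s^2\|B^{-1}\|_2\le1$.

Consider vectors of the form $P(0,0)u+sP(B,\tilde T)e$. The vector $x_0$ corresponds to $P=1$. Multiplication by $A$ replaces $P$ by $(\lambda_1+\lambda)P$. Multiplication by $\tilde T_A$ replaces $P$ by $\tau P$ plus a constant. Both operators are scalar on $\mathcal P$.

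The reduction above therefore applies. By (11), the output has the form $x=\gamma u+y$ with $y\perp u$ and $\|y\|_B^2\ge\frac12q^{2k}s^2\gamma^2$. In particular $y\ne0$, and

$$\frac1{\rho(x)-\lambda_1}=\frac{\gamma^2+\|y\|_2^2}{\|y\|_B^2}\le\frac2{q^{2k}s^2}+\|B^{-1}\|_2\le\frac3{q^{2k}s^2}.$$

Since $0<\rho(x_0)-\lambda_1\le s^2$, part (b) follows. ∎

*Remark.* By part (b), an error reduction by $\delta$ requires at least $(\ln(1/\delta)-\ln3)/(2\ln(1/q))$ calls in the worst case. This matches the leading term of Theorem 4, including its constant. The bound concerns a preconditioner that is accessible only through $f_T$. It does not cover methods that can also multiply accurately by $T^{-1}$, as in Theorem 6(b).

### 5.2 LOBPCG and generalized Davidson

As in [12], we choose the errors so that the older search directions become useless. Here they must also stay within the tolerance (1) around a fixed preconditioner.

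**Theorem 8.** *Let $\kappa>1$, $0<\epsilon<1$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\sigma\in(\beta,1)$ be the solution of*

$$(1-\epsilon^2)(\sigma-\beta)^2=\epsilon^2(1-\sigma^2).$$

*Then $\sigma^2\ge1-4/(\epsilon^2\kappa)$. For every $k$ there are an SPD matrix $A$ with $1-\lambda_1/\lambda_2\ge1/\kappa$, a vector $x_0$ with $\lambda_1<\rho(x_0)<\lambda_2$, and an $f_T$ satisfying (1) with $T=A^{-1}$, for which both LOBPCG and generalized Davidson satisfy*

$$\rho(x_j)-\lambda_1\ge\tfrac12\sigma^{2j}(\rho(x_0)-\lambda_1),\qquad0\le j\le k.$$

*Proof.* The first claim follows from $1-\sigma^2\le(1-\beta)^2/\epsilon^2$ and $1-\beta\le2/\sqrt\kappa$.

Choose $m>k$ with $\sigma^{2(m-k)}<1/2$. Let $e_0,\dots,e_{m-1}$ be the coordinate vectors of $\mathbb R^m$, put $e_{-1}=e_m=0$, and let $Se_i=e_{i+1}$. Define

$$R=\frac{I-\beta S}{1+\beta},\qquad H=R^\top R,\qquad r_j=\sum_{i=j}^{m-1}\sigma^ie_i,\qquad z_j=\frac{\sigma^j(e_j-\beta e_{j-1})}{(1+\beta)^2}.$$

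Then $\kappa^{-1}I\preceq H\prec I$. The upper inequality is strict because $-1$ is not an eigenvalue of $S$. A direct calculation gives

$$R^{-\top}z_j=\frac{\sigma^je_j}{1+\beta},\qquad Rr_j=\frac{\sigma^j(e_j+t_j)}{1+\beta},\qquad t_j=(\sigma-\beta)\sum_{i=j+1}^{m-1}\sigma^{i-j-1}e_i.$$

Since $\|t_j\|_2^2<(\sigma-\beta)^2/(1-\sigma^2)=\epsilon^2/(1-\epsilon^2)$, we obtain the strict inequality

$$\|z_j-Hr_j\|_{H^{-1}}<\epsilon\|r_j\|_H.\tag{12}$$

Let $\hat A=1\oplus H^{-1}$, $\hat M=1\oplus(H^{-1}-I)$ and $A=\hat M^{-1/2}\hat A\hat M^{-1/2}$. The two methods and condition (1) are invariant under this congruence. We may therefore work with the pencil $(\hat A,\hat M)$ and the preconditioner $\hat A^{-1}=1\oplus H$. We have $\lambda_1=1$ and $1-\lambda_1/\lambda_2=\lambda_{\min}(H)\ge1/\kappa$.

For small $s>0$, take $x_0=(1,sr_0)$. Let $x_j$ minimize the Rayleigh quotient on

$$V_j=\operatorname{span}\{x_0,(0,e_0),\dots,(0,e_{j-1})\}.$$

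Since $\rho(x_0)<\lambda_2$, this minimizer is unique up to scaling and has a nonzero first entry. Write it as $x_j=(1,sv_j)$, where $v_j-r_j\in\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Then

$$\rho(x_j)-1=\frac{s^2\|v_j\|_2^2}{1+s^2v_j^\top(H^{-1}-I)v_j}\le s^2\|r_j\|_2^2.$$

Together with $\|v_j\|_2^2=\|r_j\|_2^2+\|v_j-r_j\|_2^2$, this implies $v_j\to r_j$ as $s\to0$. The residual $(\hat A-\rho(x_j)\hat M)x_j$ thus equals $s(0,r_j)+o(s)$.

For $j<k$, let $f_T$ answer this residual with

$$w_j=\frac{(x_j-x_{j+1})-\beta\sigma(x_{j-1}-x_j)}{(1+\beta)^2}=s(0,z_j)+o(s),$$

and answer multiples of it with the corresponding multiples of $w_j$. By (12), these answers satisfy (1) when $s$ is small. Moreover,

$$x_{j+1}\in\operatorname{span}\{x_{j-1},x_j,w_j\}\subseteq\operatorname{span}\{x_0,w_0,\dots,w_j\}\subseteq V_{j+1}.$$

By induction, both methods produce the vectors $x_j$, up to scaling. Finally,

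$$\lim_{s\to0}\frac{\rho(x_j)-1}{\rho(x_0)-1}=\frac{\|r_j\|_2^2}{\|r_0\|_2^2}=\frac{\sigma^{2j}-\sigma^{2m}}{1-\sigma^{2m}}>\tfrac12\sigma^{2j},\qquad j\le k.$$

Choosing $s$ small enough completes the proof. ∎

Since $\sigma>\beta$ and $\sigma^2\ge1-4/(\epsilon^2\kappa)$, both methods can need $\Omega(\sqrt\kappa+\epsilon^2\kappa)$ steps per digit for $\kappa\ge2$. For generalized Davidson and $\epsilon\le1/2$, Theorem 6(c) shows that this order is exact.

Theorem 8 describes the worst errors allowed by (1). It does not assert that IEEE rounding produces them, and it is consistent with the experiments in [13]. It does show that a bound on $\|I-A^{1/2}T_EA^{1/2}\|_2$ that is independent of the gap cannot guarantee acceleration for LOBPCG.

## 6 Conclusion

We have determined the optimal worst-case convergence factor of deterministic black-box solvers whose preconditioner is applied with relative error $\epsilon$. Square-root complexity is possible exactly when $\epsilon=O(1/\log\kappa)$. LOBPCG and generalized Davidson need $\epsilon=O(\kappa^{-1/4})$ for such a guarantee. Preconditioning combinations of residuals removes this stronger requirement, and logarithmically many extra vectors suffice.

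Our analysis treats one eigenpair of a real matrix and neglects rounding errors in the working precision. Block versions, lower bounds for randomized methods and an experimental comparison are left for future work.
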